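# CONSISTENT ONLINE CLUSTERING WITH HARD CAPACITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online $k$-MEDIAN and $k$-MEANS when no center may serve more than $u$ points. We give a randomized algorithm that is $(1+\epsilon)$-competitive after every arrival, never exceeds $k$ or $u$, and makes $k\operatorname{poly}(\epsilon^{-1}\log n)$ center changes in expectation over the whole stream. For fixed $\epsilon$ this is optimal up to logarithmic factors. Chan et al. (2025) obtained such a bound without capacities. With capacities, we know of no earlier bound subquadratic in $k$, for any constant ratio. Randomness is necessary: for capacitated $k$-MEDIAN and small constant $\epsilon$, the best deterministic consistency is $\tilde\Theta(k^2)$. Our main tool bounds the number of full recomputations by the cost of a one-way communication problem.

## 1 INTRODUCTION

Capacitated clustering asks for $k$ centers and an assignment of the data in which no center receives more than $u$ points. The cost is the sum of the $z$-th powers of the assignment distances. The case $z=1$ is $k$-MEDIAN, and $z=2$ is $k$-MEANS.

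In the online version, points arrive one at a time and a center set $C_t$ is reported after each arrival. Lattanzi & Vassilvitskii (2017) proposed measuring the *consistency* $\sum_t|C_t\setminus C_{t-1}|$. Without capacities, they achieved a constant competitive ratio with consistency $\tilde O(k^2)$ and showed that $\Omega(k\log(n/k))$ is necessary. Fichtenberger et al. (2021) reached $\tilde O(k)$ for $k$-MEDIAN. Chan et al. (2025) then reached $\tilde O(k)$ with ratio $1+\epsilon$, for every $z$. Without capacities, therefore, stability costs almost nothing in quality.

These near-linear bounds rest on locality: a center is either cheap to delete, or lies in an isolated cluster that can be optimized alone. Capacities destroy this property. Take $u=2$ and $2k-1$ evenly spaced points on a line. The free slot can be at either end at equal cost, the two solutions share no cluster, and one more point decides which is right. The only bound we know for this setting is $\tilde O(k^2)$, from the folklore rule of keeping a random center set among those that are still good.

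### 1.1 OUR RESULTS

Throughout, $\tilde O$ hides powers of $\epsilon^{-1}\log(nm\Delta)$, where $m$ and $\Delta$ are the size and aspect ratio of the metric. In $\mathbb R^d$ it also hides powers of $d$.

**Theorem 1.1** (Informal; see Theorem 3.1). *Online capacitated $k$-MEDIAN and $k$-MEANS have randomized algorithms that are always $(1+\epsilon)$-competitive and have expected consistency $\tilde O(k)$ on every fixed input.*

This holds in every finite metric, in $\mathbb R^d$, and for every fixed $z$. Setting $u=n$ gives the uncapacitated problem, so the lower bound of Lattanzi & Vassilvitskii (2017) applies.

**Theorem 1.2** (Informal; see Theorems A.1 and B.1). *For small constant $\epsilon$, the optimal consistency of deterministic $(1+\epsilon)$-competitive algorithms for capacitated $k$-MEDIAN is $\tilde\Theta(k^2)$.*

**Scope.** The metric is known in advance, and consistency counts center changes, not reassignments. For $z=1$, the candidate centers and their multiplicities are arbitrary. For $z>1$, centers may be placed anywhere and may coincide, as in Euclidean $k$-MEANS. Like the $(1+\epsilon)$-competitive algorithm of Chan et al. (2025), ours takes exponential time. We do not obtain an analogue of their black-box reduction for approximate offline algorithms.

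### 1.2 TECHNICAL OVERVIEW

**Plans.** We cut time into phases in which the optimum grows by a factor $1+\delta$, with $\delta\ll\epsilon$. The points arriving in a phase cost so little that a polylogarithmic approximation, computed on a random tree, suffices for them. Only the assignment of the older points must be accurate, and we call its load vector a *plan*. A plan fails when its spare capacity turns out to be in the wrong place. We can afford only $\tilde O(1)$ failures.

**Short messages imply few failures.** Suppose Alice holds a plan, Bob holds the new points, and a $c$-bit message lets Bob test the plan. We draw plans so as to maximize the entropy of this message. Whenever half of the distribution has failed, the maximum entropy has dropped by a constant. Hence $O(c)$ draws suffice. We give a protocol with $c=\tilde O(1)$.

**General $z$.** Ordinary tree embeddings fail for squared distances, because spare capacity travels cheaply along chains of short reassignments. We build a tree whose edges are such chains. We also gather each isolated new cluster at one location, so that the tree cannot cut it.

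### 1.3 RELATED WORK

Chan et al. (2025) is the closest work. Uncapacitated recourse has also been studied with outliers (Guo et al., 2021) and deletions (Bhattacharya et al., 2025; Fan, 2026). For offline capacitated clustering, see Adamczyk et al. (2019), Cohen-Addad & Li (2019) and Cheng et al. (2026).

Several ingredients have precedents. Guo et al. (2020) used tree embeddings for facility location with recourse. Feldman & Xiao (2014) related one-way communication to mistake bounds. Our entropy step is the Pythagorean inequality of Csiszár (1975), and Lemma 4.1 is an M-convex exchange argument (Murota, 2003). Section 5 uses the sampling rule of Meyerson (2001), least-element labels (Cohen, 1997), and a discrete form of the nearest-neighbor metric (see Chu et al., 2020). Lemma 5.3 is in the spirit of Peyre (2018).

## 2 PRELIMINARIES

Let $(X,d)$ be a metric on $m$ points with nonzero distances in $[1,\Delta]$. The candidate centers form a multiset $\mathcal C$ over $X$ with $|\mathcal C|\ge k$. A bound $n$ on the stream length is known, and $k,u\le n\le ku$. Put $\Lambda=\log_2(nm\Delta/\epsilon)$. Hidden constants may depend on $z$.

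We identify multisets with vectors and write $|P|$ for total mass. For nonnegative vectors of equal mass, $W(P,Q)$ is the minimum cost of transporting $P$ to $Q$ at unit cost $d^z$. The function $W^{1/z}$ is a metric, and integral vectors have integral optimal transports.

**Definition 2.1** (Capacitated $(k,z)$-CLUSTERING). For $C\le\mathcal C$, let
$$\operatorname{cost}(P,C)=\min\{W(P,L): L\le uC,\ |L|=|P|\},\qquad \operatorname{OPT}(P)=\min_{|C|\le k}\operatorname{cost}(P,C).$$

Both quantities are nondecreasing in $P$, and for $|P|=|Q|$,
$$\operatorname{cost}(P,C)^{1/z}\le W(P,Q)^{1/z}+\operatorname{cost}(Q,C)^{1/z}.\tag{1}$$

Let $P_t$ be the first $t$ points. An algorithm is $(1+\epsilon)$-*competitive* if $|C_t|\le k$ and $\operatorname{cost}(P_t,C_t)\le(1+\epsilon)\operatorname{OPT}(P_t)$ for all $t$. While the optimum is zero, we keep $\lceil P_t(x)/u\rceil$ centers at each $x$. This takes at most $k$ changes, so we assume below that the optimum is at least $1$.

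**Euclidean inputs.** For integer points in a box in $\mathbb R^{d}$, take $X$ to be a refinement of the integer grid with spacing at most $\epsilon/(2\sqrt d)$. Round each coordinate of a center toward its nearest integer point. The distance to that point does not grow. All other integer points are at distance at least $1/2$, so their distances grow by a factor at most $1+\epsilon$.

**Definition 2.2** (Trees). A *tree* $T$ is rooted, has leaf set $X$, has all leaves at depth $h=O(\Lambda^2)$, and has at most two children per node. Each non-root node $v$ has a positive integer length $\ell_v\le2^{O(\Lambda)}$, which is a nonincreasing function of its depth. We identify $v$ with its set of leaves and write $Q_v$ for the mass of $Q$ in $v$. Summing over non-root nodes, define
$$d_T(x,y)=\sum_{v\ni x,\ v\not\ni y}\ell_v,\qquad \|Q\|_T=\sum_v\ell_v|Q_v|,\qquad \operatorname{cost}_T(Q,C)=\sum_v\ell_v(Q_v-uC_v)^+ .$$
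Let $\operatorname{OPT}_T(Q)$ be the minimum of $\operatorname{cost}_T(Q,C)$ over $C\le\mathcal C$ with $|C|=k$.

The *bottom-up matching* of two multisets matches as much as possible inside every subtree. It shows that $\operatorname{cost}_T$ is the optimal assignment cost under $d_T$ when $|Q|\le u|C|$. It also shows that $\|P-Q\|_T$ is twice the transport cost under $d_T$.

**Lemma 2.3.** *There is a random tree with $d_T\ge d$ and $\mathbb E\,d_T(x,y)\le D\,d(x,y)$, where $D=O(\Lambda^2)$.*

*Proof.* Fakcharoenphol et al. (2004) give random nested partitions whose level-$i$ parts have diameter at most $2^i$. The lowest level $i$ at which $x\ne y$ share a part satisfies $\mathbb E\,2^i=O(\log m)\,d(x,y)$. Connect each level-$i$ part to its subparts by a binary tree of depth $\lceil\log_2m\rceil$, giving every node below the part length $2^i$. ∎

## 3 FRAMEWORK AND PROOF OF MAIN THEOREM

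**Theorem 3.1.** *Let $0<\epsilon\le1/2$. Suppose that either (a) $z=1$, or (b) $z$ is any fixed positive integer and $\mathcal C$ contains $k$ copies of every point of $X$. Then there is a randomized online algorithm for capacitated $(k,z)$-CLUSTERING that is $(1+\epsilon)$-competitive with probability $1$. On every fixed input, its expected consistency is $k\epsilon^{-4}\Lambda^{O(1)}$ in case (a) and $k(\Lambda/\epsilon)^{O(1)}$ in case (b).*

We use three lemmas, proved in Section 4.

**Lemma 3.2** (Tree algorithm). *Let $\beta\ge2^{-O(\Lambda)}$, and let $Q$ grow by insertions. As long as $\operatorname{OPT}_T(Q)\le\beta$, one can maintain $k$ centers of tree cost at most $3\beta$ with consistency $O(kh\Lambda)$.*

**Lemma 3.3** (Testing a plan). *Let $T$, a multiset $A$, and $0<\alpha\le R\le2^{O(\Lambda)}$ be public. Alice holds $L$ with $|L|=|A|$ and $\|L-A\|_T\le R$. Bob holds $N$ with $|L+N|\le ku$. From one random message of $O((R/\alpha)^3\Lambda^5)$ bits, Bob can distinguish $\operatorname{OPT}_T(L+N)\le\alpha$ from $\operatorname{OPT}_T(L+N)>K\alpha$ with error probability at most $0.1$. Here $K=O(\Lambda^3)$ does not depend on $\alpha$, and Bob is deterministic.*

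**Lemma 3.4** (Selecting a plan). *Let each element $L$ of a finite set have a distribution $p_L$ on $c$-bit strings. Let $\mathcal A_t\subseteq\mathcal U_t$ be two fixed decreasing sequences of subsets, revealed online. Suppose that for each $t$, some set $S_t$ of strings satisfies*
$$p_L(S_t)\ge0.9\ \text{ for }L\in\mathcal A_t,\qquad p_L(S_t)\le0.1\ \text{ for }L\notin\mathcal U_t.$$
*Then one can hold an element of $\mathcal U_t$ for as long as $\mathcal A_t\neq\emptyset$, making $O(c+1)$ selections in expectation.*

We prove case (a) now and case (b) in Section 5. Put $\delta=\epsilon/(24DK)$. A *phase* starting at time $s$ has $B=\operatorname{OPT}(P_s)$ and lasts while $\operatorname{OPT}(P_t)\le(1+\delta)B$. The points of $P_s$ are *old*, and those of $N_t=P_t-P_s$ are *new*. Set
$$R=16DB,\qquad\alpha=4D\delta B,\qquad\beta=K\alpha=\epsilon B/6.$$
Given $T$, a *plan* is a multiset $L$ on at most $k$ locations with $W(P_s,L)\le(1+\delta)B$ and $\|L-P_s\|_T\le R$. It is *alive* at time $t$ if $\operatorname{OPT}_T(L+N_t)\le\alpha$, and *usable* if $\operatorname{OPT}_T(L+N_t)\le\beta$.

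**Algorithm 1: One phase of consistent capacitated $k$-MEDIAN**

1. Sample $T$ by Lemma 2.3.
2. Hold a usable plan $L$ by Lemma 3.4, where $\mathcal A_t$ and $\mathcal U_t$ are the alive and usable plans.
3. Report the centers that Lemma 3.2 maintains for $L+N_t$. Restart it whenever $L$ changes.
4. If no plan is alive, return to step 1 before reporting.

*Proof of Theorem 3.1(a).* By (1) and $d_T\ge d$, every reported solution costs at most $(1+\delta)B+3\beta\le(1+\epsilon)\operatorname{OPT}(P_t)$.

Fix an optimal solution at the last time of the phase, and let $L^*$ be the load that its old points put on its centers. The old points cost at least $B$, so the new points cost at most $\delta B$. By Markov's inequality, with probability at least $1/2$, both $\|L^*-P_s\|_T\le R$ and the new points cost at most $\alpha$ under $d_T$. In that case $L^*$ is a plan that stays alive throughout the phase. So a phase uses at most two trees in expectation.

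For any fixed tree, Lemma 3.3 with $A=P_s$ supplies the hypothesis of Lemma 3.4 with $c=O(\delta^{-3}\Lambda^5)$. Each selected plan causes $O(kh\Lambda)$ changes, and there are $O(\Lambda/\delta)$ phases. The product is $k\epsilon^{-4}\Lambda^{O(1)}$. ∎

## 4 ALGORITHMS FOR A FIXED TREE: PROOFS OF LEMMAS 3.2–3.4

### 4.1 MAINTAINING CENTERS: PROOF OF LEMMA 3.2

For $j\ge1$, define the *term* $g_{v,j}=\ell_v\min\{u,(Q_v-u(j-1))^+\}$. Terms are nonincreasing in $j$. A center set $C$ *covers* $(v,j)$ if $j\le C_v$, and $\operatorname{cost}_T(Q,C)$ is the sum of the uncovered terms. Any $k$ centers cover exactly $kh$ terms.

**Lemma 4.1.** *Let $F(C)=\sum_v\sum_{j>C_v}\hat g_{v,j}$ on $\{C\le\mathcal C:|C|=k\}$, where the weights $\hat g_{v,j}$ are nonincreasing in $j$. Change one weight, preserving this order. Then every old minimizer is within one swap of a new minimizer.*

*Proof.* Up to an additive constant, the new objective $F'$ is $F$ plus a positive multiple of $\mathbf 1[C_v\in I]$, for a half-line $I$. Suppose that $C$ minimizes $F$ but not $F'$, and let $C'$ be a minimizer of $F'$ nearest to $C$. Then $C_v\in I$ and $C'_v\notin I$.

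The bottom-up matching of $C$ and $C'$ contains a swap $\chi$ that moves $C_v$ toward $C'_v$. At every node, $\chi$ either leaves the count unchanged or moves it toward that of $C'$. Both objectives are sums of convex functions of these counts, so both satisfy
$$F(C+\chi)+F(C'-\chi)\le F(C)+F(C').$$
If $(C+\chi)_v\in I$, then $F'(C+\chi)\ge F'(C)$. This makes $C'-\chi$ a nearer minimizer of $F'$, a contradiction. So $(C+\chi)_v\notin I$. Since $F(C'-\chi)\ge F(C)$, we get $F(C+\chi)\le F(C')$, and hence $F'(C+\chi)\le F'(C')$. ∎

*Proof of Lemma 3.2.* Let $\eta=\beta/(kh)$. Round terms below $\eta$ to zero, and round the others down to the form $2^i\eta$. Maintain a minimizer $C$ of the rounded objective.

Compare $C$ with an optimal $C^*$. The large terms uncovered by $C$ sum to at most twice those uncovered by $C^*$. The small ones exceed those of $C^*$ by at most $kh\eta$. So $C$ costs at most $3\beta$.

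Terms only grow, and at most $kh+\beta/\eta=2kh$ of them ever reach $\eta$. Each rounded term changes $O(\Lambda)$ times, and each change needs at most one swap by Lemma 4.1. ∎

### 4.2 THE PROTOCOL: PROOF OF LEMMA 3.3

Write $Q=L+N$. For $\lambda>0$, put $\theta_v=\lambda/\ell_v$, and call a non-root node *active* if $\theta_v\le u$. The active nodes fill the top depths of $T$. A vector $q$ is a *proxy* for $Q$ if $|q_v-Q_v|\le\theta_v$ at every active node. Define $b_v(q)=\lceil(q_v-2\theta_v)/u\rceil^+$, so that
$$\lceil(Q_v-3\theta_v)/u\rceil^+\le b_v(q)\le\lceil(Q_v-\theta_v)/u\rceil^+.\tag{2}$$
Let $\kappa(q)$ be the maximum of $\sum b_v(q)$ over antichains of active nodes.

Let $\lambda_i=2^i/(4h)$ for $0\le i\le J$, where $J=O(\Lambda)$ and $\lambda_J>3R$. Let $\kappa^i$ be the value of $\kappa$ for $\lambda_i$ and an arbitrary proxy. Put
$$\Psi=\max\Big\{\operatorname{cost}_T(Q,\mathcal C),\ \max_i\lambda_i(\kappa^i-k)\Big\}.$$

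**Lemma 4.2.** *We have $\Psi\le\operatorname{OPT}_T(Q)$. If $\Psi\le3\alpha$, then $\operatorname{OPT}_T(Q)\le(18hJ+3)\alpha$.*

*Proof.* Clearly $\operatorname{cost}_T(Q,\mathcal C)\le\operatorname{OPT}_T(Q)$. If $|C|=k$ and $C_v<b_v$, then (2) gives
$$Q_v-uC_v>\theta_v+u(b_v-1-C_v)\ge\theta_v(b_v-C_v).$$
Summing over an antichain gives $\operatorname{cost}_T(Q,C)\ge\lambda(\kappa-k)$.

Next, if $|C|>\kappa$, then some center can be removed at cost at most $3h\lambda$. Otherwise every center lies in a node $v$ with $g_{v,C_v}>3\lambda$. Such a node is active and has $C_v\le b_v$ by (2). The maximal such nodes form an antichain containing all centers, so $|C|\le\kappa$, a contradiction.

Start from $\mathcal C$. In stage $i=0,\dots,J$, remove centers in this way until at most $\max\{k,\kappa^i\}$ remain. Stage $0$ is free, because costs are integers and $3h\lambda_0<1$. Stage $i\ge1$ removes at most $3\alpha/\lambda_{i-1}$ centers, so it costs at most $18h\alpha$. Finally, $\kappa^J\le k$. ∎

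Set $K=18hJ+3$. It suffices for Bob to estimate the $J+2$ quantities in $\Psi$ within $\alpha$, and to accept if all estimates are at most $2\alpha$.

**A sparse proxy.** Fix $\lambda$. For active $v$, let $a_v$ be $(L_v-A_v)/\theta_v$ rounded toward zero. Then $\sum_v|a_v|\le R/\lambda$. Bob knows $q^0=A+N$, and $q_v=q^0_v+a_v\theta_v$ is a proxy for $Q$.

Let $w_v$ be the sum of $|a|$ over the subtree of $v$, and let $\kappa_v$ be the antichain maximum within that subtree. Since $\theta_v\le u$, we have $|b_v(q)-b_v(q^0)|\le|a_v|$. Therefore $|\kappa_v(q)-\kappa_v(q^0)|\le w_v$.

**Small pieces.** If an active node $v$ has active children $v'$, then $\kappa_v=\max\{b_v,\sum\kappa_{v'}\}$. By (2),
$$b_v\le\sum\lceil Q_{v'}/u\rceil\le\sum b_{v'}+6.$$
Thus $0\le\kappa_v-\sum\kappa_{v'}\le6$. The same holds for $q^0$, which is a proxy for $A+N$.

Let $M=12hR/\alpha$. *Split* the root, and split every node that has $w_v>M$ and has active children. The *pieces* are the active unsplit children of split nodes. At most $hR/(\lambda M)$ non-root nodes are split. Hence
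$$\Big|\kappa(q)-\kappa(q^0)-\sum_{\text{pieces }v}\big(\kappa_v(q)-\kappa_v(q^0)\big)\Big|\le\frac{6hR}{\lambda M}=\frac{\alpha}{2\lambda}.\tag{3}$$
A piece either has $w_v\le M$ or contains a single active node. So it has at most $M$ nonzero entries of $a$.

**Sampling.** Alice picks piece $v$ with probability $w_v\lambda/R$, and nothing with the remaining probability. She sends $v$ and its nonzero entries in $O(M\Lambda)$ bits. Bob computes $R(\kappa_v(q)-\kappa_v(q^0))/w_v$, or zero if nothing was picked. This value lies in $[-R,R]$, and its mean is $\lambda$ times the sum in (3). By Hoeffding's inequality, $O((R/\alpha)^2\log(J+2))$ samples give error at most $\alpha/2$, except with probability $0.1/(J+2)$.

For $\operatorname{cost}_T(Q,\mathcal C)$, replacing $A$ by $L$ changes the summand of $v$ by at most $\ell_v|L_v-A_v|$. Alice samples $v$ with probability $\ell_v|L_v-A_v|/R$ and sends $(v,L_v)$, and the same estimate applies. The total message length is $O((R/\alpha)^3\Lambda^5)$. ∎

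### 4.3 MAXIMUM-ENTROPY SELECTION: PROOF OF LEMMA 3.4

Let $\mathcal D_t$ be a distribution on $\mathcal A_t$ whose mixture $\bar p_t=\mathbb E_{L\sim\mathcal D_t}\,p_L$ has maximum entropy. Call this entropy $\Phi_t$, measured in nats. It is nonincreasing and lies in $[0,c]$. Draw from $\mathcal D_t$ at the start, and again whenever the held element leaves $\mathcal U_t$.

For $s\le t$, the mixture $\bar p_t$ lies in the convex set over which $\bar p_s$ maximizes entropy. First-order optimality and Pinsker's inequality give
$$\Phi_s-\Phi_t\ge\mathrm{KL}(\bar p_t\,\|\,\bar p_s)\ge2\big(\bar p_t(S_t)-\bar p_s(S_t)\big)^2.$$
If $\mathcal D_s(\mathcal U_t)<1/2$, then $\bar p_s(S_t)\le0.55$ while $\bar p_t(S_t)\ge0.9$. So $\Phi_s-\Phi_t>1/5$.

Group the times into at most $5c+1$ intervals by the value of $\lfloor5\Phi_t\rfloor$. Each draw survives to the end of its interval with probability at least $1/2$. So each interval has at most two draws in expectation. ∎

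## 5 GENERAL POWERS: PROOF OF THEOREM 3.1(b)

Let $\xi=(\epsilon/\Lambda)^{c}$ and $\delta=\xi^z$. The constant $c=c(z)$ is chosen last and is sufficiently large. No factor hidden in $\tilde O$ below depends on it. We obtain ratio $1+O(\epsilon)$, which suffices after rescaling $\epsilon$.

### 5.1 PHASES AND A REFERENCE MULTISET

Cut time into $O(\Lambda)$ intervals in which $\operatorname{OPT}\in[B,2B)$, and measure all costs in units of $B$. Put $\tau=\epsilon/\ln(k+1)$ and
$$\operatorname{reg}(P)=\min_{|C|\le k}\big[\operatorname{cost}(P,C)-\tau\ln(k+1-|C|)\big].$$
This is nondecreasing in $P$ and lies in $[\operatorname{OPT}(P)-\epsilon,\operatorname{OPT}(P)]$. A phase starting at time $s$ now lasts while $\operatorname{reg}(P_t)\le\operatorname{reg}(P_s)+\delta$, or until its interval ends. Each interval has $O(1/\delta)$ phases.

Let $V$ attain $\operatorname{reg}$ at the last time of the phase, and fix its assignment. Let $\sigma=k+1-|V|$, and let $L^*$ be the load of the old points. Comparing $V$ with $\operatorname{reg}(P_s)$ gives three facts.

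- The new points cost at most $\delta$.
- The old points cost at most $\operatorname{OPT}(P_s)+\epsilon+\delta\le3$.
- If $W(L^*,L')\le\mu\le1$ and $|V|-j$ centers serve $L'$ at zero cost, then
$$\tau\ln(1+j/\sigma)\le\delta+O(\mu^{1/z}).\tag{4}$$

For (4), note that by (1) the smaller solution raises the cost of the old points by $O(\mu^{1/z})$.

The algorithm guesses a power of two $\hat\sigma$. Until Section 5.4, assume that $\hat\sigma\le\sigma<2\hat\sigma$. Let $\nu=c_0(\tau/\Lambda)^z/\hat\sigma$ for a small constant $c_0$.

**Lemma 5.1.** *There is a multiset $A$ on at most $k$ locations with $W(P_s,A)\le4^z$, such that $A(x)\,d(x,y)^z\ge\nu$ whenever $x\neq y$ and $0<A(x)\le A(y)<u/2$.*

*Proof.* Call $x\neq y$ *mergeable* if $0<L^*(x)\le L^*(y)<u/2$ and $L^*(x)d(x,y)^z<2^z\nu$. Merging such a pair saves a center, so by (4) there cannot be $\sigma$ disjoint mergeable pairs. Hence some set $Z$ of fewer than $2\sigma$ locations meets them all.

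Start from $A=L^*$. While some pair $x,y$ violates the conclusion, move all the mass of $x$ to $y$. Surviving loads only grow, so every such pair is mergeable and meets $Z$. No location absorbs two locations outside $Z$, since those two would be mergeable by the triangle inequality. So there are fewer than $4\sigma$ steps, each of cost less than $\nu$.

Each time a point moves, the load of its location at least doubles. So it moves at most $\Lambda$ times, and $W(L^*,A)\le4\sigma\nu\Lambda^{z-1}\le1$. ∎

The algorithm finds such an $A$ from $P_s$ by enumeration. Define
$$r(x)=d(x,\operatorname{supp}A),\qquad\rho(x,y)=d(x,y)\,\big(d(x,y)+r(x)\big)^{z-1}.$$

### 5.2 A TREE OF REASSIGNMENT CHAINS

The *energy* of a sequence of points is the sum of $d^z$ over its consecutive pairs.

**Lemma 5.2.** *There is a random tree with $\mathbb E\,d_T(x,y)=\tilde O(\rho(x,y))$ and the following structure. Every node has a representative in $X$, and each leaf represents itself. Every non-root node $v$ has a route: a sequence of energy $O(\ell_v)$ from its representative to its parent's. The interior points of a route are distinct and lie in $\operatorname{supp}A$. Each point is interior to at most two routes per depth.*

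*Proof.* We use two known random constructions.

- There is a map $\phi:X\to\operatorname{supp}A$ with $d(x,\phi(x))\le2r(x)$ and $\Pr[\phi(x)\ne\phi(y)]\le O(\log m)\,d(x,y)/r(x)$ for $r(x)>0$ (Calinescu et al., 2005).
- For every $b>0$, a weighted graph on at most $m$ vertices can be partitioned into induced subgraphs of diameter at most $b$, cutting each edge of weight $w$ with probability $O(w\log m/b)$ (Bartal, 1996; Miller et al., 2015).

Form a graph $G$ on $X$. Join points of $\operatorname{supp}A$ by edges of weight $d^z$. Join $x,y$ in the same fiber of $\phi$ by an edge of weight $d(x,y)(r(x)+r(y))^{z-1}$. Points in different fibers are joined through $\phi(x)$ and $\phi(y)$ at weight $O((d(x,y)+r(x))^z)$. Hence $\mathbb E\,d_G(x,y)=O(\Lambda)\rho(x,y)$.

Consider a path from $x$ to $y$ inside one fiber, with $r(x)\ge r(y)$. Then $d(x,y)\le4r(x)$. Until the path has traveled distance $d(x,y)/8$, each of its edges starts at a point with $r\ge r(x)/2$. So its weight is at least $(d(x,y)/8)^z$.

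Each fiber is attached to the rest of $G$ only through its point of $\operatorname{supp}A$. It follows that deleting the interior points outside $\operatorname{supp}A$ from a simple path leaves a sequence whose energy is at most a constant times the path's weight.

Partition $G$ recursively with $b=2^i$, for $i$ from $O(\Lambda)$ down to $-1$. Work upward from the leaves. In each level-$i$ part, take a shortest-path tree, and order the subparts by the first visits of their representatives in its Euler tour. Build a binary tree of depth $\lceil\log_2m\rceil$ over this order, with lengths $2^i$. Each node inherits the representative of its first child. An edge of $G$ of weight $w$ has expected tree distance $O(\Lambda^3w)$, which gives the distance bound.

To form a route, take the path between the two representatives in the shortest-path tree. Delete from its interior its topmost vertex and all points outside $\operatorname{supp}A$. The energy is $O(2^i)$. At one depth, the nontrivial paths come from disjoint intervals of the tour, so each edge lies on at most two of them. A path uses the parent edge of each of its remaining interior points, which proves the last claim. ∎

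Let $\nu'=c_1\nu$ for a small constant $c_1$. Call $C$ *tame* for $Q$ if every non-root node satisfies $Q_v-uC_v<u$ and $\ell_v(Q_v-uC_v)\le\nu'$.

**Lemma 5.3.** *Suppose $Q\ge L$, $W(L,A)=O(1)$ and $|Q|\le u|C|$. If $C$ is tame and $\operatorname{cost}_T(Q,C)\le\beta\le1$, then $\operatorname{cost}(Q,C)=\tilde O(\beta^{1/z})$.*

*Proof.* Take the bottom-up matching of $Q$ into $uC$, with image $Y$. Let $f_v$ be the number of pairs that cross the edge above $v$. These pairs either all leave $v$, or all enter it after leaving a sibling of $v$ or of an ancestor of $v$. Tameness gives $f_v\le hu$ and $f_v\ell_v\le h\nu'$. Also $\sum f_v\ell_v\le2\beta$.

From the route of $v$, delete the interior points with $A(x)<f_v/(2h)$. No two of these are consecutive. Such a pair would have loads below $u/2$ and $A(x)d(x,y)^z=O(\nu')<\nu$, contradicting Lemma 5.1. So the energy stays $O(\ell_v)$.

For each matched pair, concatenate its at most $2h$ routes and delete the intermediate representatives. The resulting walks have total energy $O(h^{z-1}\beta)$. Together they make at most $4h^2A(x)$ interior visits to each $x$.

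Keep each interior visit independently with probability $p=\beta^{1/z}/(4h^2)$. The number of hops merged with any given hop has $(z-1)$-th moment $O(p^{1-z})$. By Hölder's inequality, the expected energy becomes $O(p^{1-z}h^{z-1}\beta)$.

Fix an optimal matching of $A$ with $L$. Replace each kept visit to $x$ by the partner of a random copy of $x$. The expected energy is now
$$E=O\big(p^{1-z}h^{z-1}\beta+ph^2\big)=\tilde O(\beta^{1/z}).$$
The expected visits form a vector $S\le L\le Q$, and the averaged hops transport $Q+S$ to $Y+S$. Leaving $Q-S$ in place gives $W(2Q,Q+Y)\le E$. Finally,
$$W(Q,Y)^{1/z}\le W\big(Q,\tfrac{Q+Y}2\big)^{1/z}+W\big(\tfrac{Q+Y}2,Y\big)^{1/z}\le E^{1/z}+2^{-1/z}\,W(Q,Y)^{1/z}.$$
So $W(Q,Y)=O(E)$. ∎

A *relocation* moves some mass from one location to another.

**Lemma 5.4.** *Let $Q$ undergo at most $n$ insertions and $\tilde O(k)$ relocations of total mass $\tilde O(n)$, using $\tilde O(k)$ locations overall. Suppose that at all times $k'$ centers can serve $Q$ at tree cost at most $\beta$, and that $k'+\lfloor(h+1)\beta/\nu'\rfloor\le k$. Then one can maintain a tame set of $k$ centers with tree cost $O(h\beta)$ and consistency $\tilde O(k)$.*

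*Proof.* We first show that such a set exists. Start with the $k'$ centers, and take a highest node with $C_v<\lfloor Q_v/u\rfloor$. It has a sibling $w$ with $C_w>\lfloor Q_w/u\rfloor$, and this strict inequality persists along some path from $w$ to a leaf. Move a center from that leaf into $v$.

The move costs at most $hu\ell_v$. It lowers the potential $\sum_vu\ell_v(\lfloor Q_v/u\rfloor-C_v)^+$, initially at most $\beta$, by at least $u\ell_v$. So the process ends at cost at most $(h+1)\beta$. Now add a center inside each node with $\ell_v(Q_v-uC_v)>\nu'$. There are at most $(h+1)\beta/\nu'$ such nodes, and the result is tame.

Give every term with $g_{v,j}=u\ell_v$ or $g_{v,j}>\nu'$ one common, sufficiently large weight. Round the other nonzero terms down to powers of two. Every minimizer is then tame and costs at most $2(h+1)\beta$.

Only $\tilde O(k)$ nodes are ever occupied. A relocation of mass $b$ changes $O(h(b/u+1))$ weights. Between relocations that affect a node, $b$ insertions change its weights $O(\Lambda(b/u+1))$ times. Since $n\le ku$, there are $\tilde O(k)$ changes in total. Apply Lemma 4.1 to each, processing increases in increasing order of $j$ and decreases in decreasing order. ∎

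### 5.3 POSITIONS FOR THE NEW POINTS

**Lemma 5.5** (after Meyerson, 2001). *Requests $(x,\pi)\in X\times[0,\infty]$ arrive in a fixed order. Let $a$ be the smaller of $\pi$ and the $z$-th power of the distance from $x$ to the open locations. With probability $\min\{1,a/\lambda\}$, open $x$ and pay $\lambda$. Otherwise pay $a$. For every $Z\subseteq X$, the expected payment is $O(\Lambda)\big(\lambda|Z|+\sum\min\{\pi,d(x,Z)^z\}\big)$.*

*Proof.* A request pays at most $2\pi$ in expectation. Group the requests with $d(x,Z)^z<\pi$ by their nearest point of $Z$ and their dyadic distance to it, treating distance zero separately. A group pays at most $2\lambda$ in expectation up to its first opening. After that, $a\le(3d(x,Z))^z$. ∎

**Lemma 5.6.** *There is a randomized online procedure, independent of $T$, that maintains a position $\hat x$ for each new point $x$. Let $\hat N_t$ be the multiset of positions. With probability at least $1/2$, the following hold over the whole phase.*

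1. *$\sum_x\max_td(x,\hat x)^z=\tilde O(\xi^z)$.*
2. *It uses $\tilde O(k)$ locations and $\tilde O(k)$ relocations, of total mass $\tilde O(n)$.*
3. *There is a list of pairs with total $\rho$-value $\tilde O(\xi)$ such that, for every $t$, the multiset $L^*+\hat N_t$ can be assigned to $|V|+\tilde O(\xi\sigma)$ centers using each listed pair at most once.*

*Proof.* The procedure has three layers.

*Sites.* Run Lemma 5.5 on the new points with $\pi=\infty$ and $\lambda=\delta/k$. Replace each point by its nearest open location, called its *site*. Taking $Z=V$, the expected number of sites is $\tilde O(k)$ and the expected cost is $\tilde O(\delta)$. From now on we identify each point with its site. If $e(x)$ is the distance from $x$ to its center in $V$, then $\sum e(x)^z=\tilde O(\xi^z)$ with probability at least $0.9$.

*Labels.* Give each new point $y$ an independent uniform rank $U_y\in[0,1]$. The *label* of $x$ is the least-rank new point so far in $\operatorname{ball}(x,\xi r(x))$. We use at most $n+k$ balls that do not depend on the ranks. With probability at least $0.9$, in each of them the least-rank point changes $O(\Lambda)$ times, and the least rank among the first $b$ points is $O(\Lambda/b)$ for all $b$.

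*Beacons.* Run a second copy of Lemma 5.5 with $\lambda=\xi^{z-1}/\hat\sigma$. A point $x$ issues a request with $\pi=d(x,\text{label})^z$ on arrival and whenever its label changes. The open locations are *beacons*. Each site points to a beacon and switches to the nearest one whenever this halves the distance.

The position $\hat x$ is the nearer of the label and the beacon of $x$. It changes $O(\Lambda)$ times per site, which proves part 2.

**Classifying the centers.** Call $v\in V$ *heavy* if its old load $a_v$ is at least $u/2$, and *light* otherwise. We have $\sum_va_vr(v)^z\le W(L^*,A)=O(1)$.

Take a maximal matching among pairs of light centers with $d(v,v')\le30\xi\min\{r(v),r(v')\}$. Merging the matched pairs costs $O(\xi^z)$, so by (4) the matching has $\tilde O(\xi\sigma)$ pairs. Since $r$ is $1$-Lipschitz, maximality implies:

(∗) For any location $y$, at most one unmatched light center $v$ has $d(v,y)\le10\xi r(v)$.

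Let $Z$ consist of the matched centers and the light centers $v$ within $10\xi r(v)$ of a matched center. By (∗), $|Z|=\tilde O(\xi\sigma)$, so $\lambda|Z|=\tilde O(\xi^z)$.

**Part 1.** We bound the benchmark of the second copy for this $Z$. Each point issues $O(\Lambda)$ requests. Consider a request of a point $x$ with center $v$, and use the first case that applies.

- If $v\in Z$, the request contributes at most $e(x)^z$.
- If $e(x)\ge\xi r(x)/8$, then $\pi\le(8e(x))^z$.
- If a heavy center $v'$, possibly $v$ itself, lies within $10\xi r(v)$ of $v$, then $\pi=O(\xi^zr(v')^z)$. By (∗), each $v'$ is charged by at most $2u\le4a_{v'}$ points. The total is $\tilde O(\xi^z)$.
- Otherwise, no other center lies within $10\xi r(v)$ of $v$. The label $y$ is within $2\xi r(v)$ of $v$, so $v$ is its unique nearest center. Thus $\pi\le(e(x)+e(y))^z$.

In the last case, all points that ever charge a given $y$ have the same center and lie in one another's balls. Considering the last of them to arrive shows that their number is at most $\min\{n,O(\Lambda/U_y)\}$. This has expectation $O(\Lambda^2)$.

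By Markov's inequality, the payment is therefore $\tilde O(\xi^z)$, except with small constant probability. The value $d(x,\hat x)^z$ is at most $2^z$ times the payment for the latest request of $x$, which proves part 1. The number of beacons is $\tilde O(\xi^z)/\lambda=\tilde O(\xi\sigma)$.

**Part 3.** At time $t$, move each center $v$ to the least-rank new point $\hat v$ in $\operatorname{ball}(v,\xi r(v)/4)$, or leave it in place if there is none. Each old point follows its center, at $\rho$-cost $O(\xi r(v)^z)$. For a new point $x$ with center $v$, put $e'(x)=e(x)+d(x,\hat x)$.

- If $e'(x)\ge\xi r(x)/8$, assign $x$ to $\hat v$. The $\rho$-cost is $O(\xi^{1-z}e'(x)^z)$.
- Otherwise, if $v$ is heavy, assign $x$ to $\hat v$ at $\rho$-cost $O(\xi r(v)^z)$. There are at most $a_v$ such points.
- Otherwise, $\hat x\in\operatorname{ball}(v,\xi r(v)/4)\subseteq\operatorname{ball}(x,\xi r(x))$. If $\hat x$ is the label of $x$, then $\hat x=\hat v$ and the cost is zero. If $\hat x$ is a beacon, serve $x$ by an extra center there.

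By (∗), the points served by extra centers come from matched centers and from at most one unmatched center per beacon. So $\tilde O(\xi\sigma)$ extra centers suffice. Each point uses $O(\Lambda)$ different pairs over the phase. Listing them all gives total $\rho$-value $\tilde O(\xi)$. ∎

### 5.4 THE ALGORITHM

An *attempt* guesses $\hat\sigma$ uniformly among the powers of two up to $k$ and finds $A$. It samples $T$ by Lemma 5.2 and runs Lemma 5.6 from the start of the phase. Put $k'=k-\lfloor\hat\sigma/2\rfloor$, and define $\operatorname{OPT}_T$ using $k'$ centers.

A plan is now a multiset $L$ on at most $k$ locations with
$$W(P_s,L)\le\operatorname{OPT}(P_s)+\epsilon+\delta,\qquad\|L-A\|_T\le R.$$
It is alive at time $t$ if $\operatorname{OPT}_T(L+\hat N_{t'})\le\alpha$ at all times $t'\le t$ of the phase. It is usable if the same holds with $\beta=K\alpha$. The attempt holds a usable plan by Lemma 3.4 and reports the centers that Lemma 5.4 maintains for $L+\hat N_t$.

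A fresh attempt starts, before anything is reported, in any of these cases:

- no suitable $A$ exists;
- $|P_t|>k'u$;
- a bound in part 1 or 2 of Lemma 5.6 is exceeded;
- no plan is alive.

**Few attempts.** Suppose that the guess is right and Lemma 5.6 succeeds. Its extra centers number fewer than $\hat\sigma/2$, so together with $V$ there are at most $k'$ centers. Since $\rho(x,y)=d(x,y)^z$ for $x\in\operatorname{supp}A$, we have $\mathbb E\|L^*-A\|_T=\tilde O(1)$.

Apply Markov's inequality to this quantity and to the tree length of the list in part 3. For suitable $R=\tilde O(1)$ and $\alpha=\tilde O(\xi)$, with probability at least $1/2$ the multiset $L^*$ is a plan that stays alive. Hence a phase has $O(\Lambda)$ attempts in expectation.

**Cost.** Since $\beta=\tilde O(\xi)$ and $1/\nu'=\tilde O(\hat\sigma)$, we have $(h+1)\beta/\nu'<\hat\sigma/2$. So Lemma 5.4 applies. Every plan satisfies $W(L,A)=O(1)$. By (1) and Lemma 5.3,
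$$\operatorname{cost}(P_t,C_t)^{1/z}\le\big(\operatorname{OPT}(P_s)+\epsilon+\tilde O(\xi^z)\big)^{1/z}+\tilde O\big(\xi^{1/z^2}\big).$$
For large $c$, the cost is at most $(1+O(\epsilon))\operatorname{OPT}(P_t)$.

**Consistency.** Condition on the guess, the tree and the positions. Repeat the message of Lemma 3.3 $O(\Lambda)$ times, so that Bob can test all times $t'\le t$ by majority vote. Lemma 3.4 then gives $\tilde O(\xi^{-3})$ plans per attempt, each causing $\tilde O(k)$ changes. Over the $O(\Lambda/\delta)$ phases, the expected total is $k(\Lambda/\epsilon)^{O(1)}$. ∎

# Appendices

## A THE DETERMINISTIC UPPER BOUND

**Theorem A.1.** *For $z=1$, keep the current centers until their ratio exceeds $1+\epsilon$, and then switch to an optimal set. This algorithm has consistency $O(k^2\Lambda^6/\epsilon)$.*

*Proof.* Fix one of the $O(\Lambda)$ intervals in which $\operatorname{OPT}\in[B,2B)$. A *step* is the period between two consecutive switches in this interval. Let $S$ be the number of steps, and let $V$ be optimal at the last switch.

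For the analysis only, sample $T$ by Lemma 2.3. *Mark* the at most $kh$ non-root nodes that contain a center of $V$. Let $\varphi(x)$ be the distance from $x$ to $u\mathbb Z$, and put $\gamma=\epsilon/(16D)$.

Consider a step that starts with input $P$, optimal centers $C$ and load vector $L$, and inserts $N$. By (1),
$$\epsilon B<\sum_v\ell_v(N_v+L_v-uC_v)^+.$$
Each positive part is at most $N_v$. Say that a marked node *jumps* if $N_v>\gamma\varphi(P_v)$.

Suppose a marked node does not jump and has a positive summand. Then $L_v$ is within $N_v$ of $uC_v$, so $|L_v-P_v|\ge\varphi(P_v)/2$. A step without jumps therefore satisfies
$$\epsilon B<2\gamma\|L-P\|_T+\sum_{v\text{ unmarked}}\ell_vN_v.$$
The first term has expectation at most $8\gamma DB=\epsilon B/2$. The second terms, summed over all steps, are at most the tree cost of $V$ at the last switch. This has expectation at most $2DB$. Hence $S\le2\,\mathbb E[\text{number of jumps}]+4D/\epsilon$.

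A node jumps $O(\Lambda/\gamma)$ times while its mass lies between two consecutive multiples of $u$. Indeed, $\varphi$ grows geometrically in the first half of this range and shrinks geometrically in the second. The marked nodes meet at most $2kh$ such ranges in total. So $S=O(khD\Lambda/\epsilon)$, and each switch changes at most $k$ centers. ∎

## B THE DETERMINISTIC LOWER BOUND

**Theorem B.1.** *There is $\epsilon_0>0$ such that, for infinitely many $k$, every deterministic $(1+\epsilon_0)$-competitive algorithm for capacitated $k$-MEDIAN has consistency $\Omega(k^2/\log k)$ on some input with $n,m,\Delta=O(k\log k)$.*

*Proof.* The instance has $q$ near-optimal solutions, called *modes*. They are far apart, and the adversary can disable them one at a time.

Let $q$ be large, $w=\lceil100\ln q\rceil$ and $k=2qw$. By Hoeffding's inequality, there are words $c^1,\dots,c^q\in\{0,1\}^w$ at pairwise Hamming distance at least $w/3$. Let $u=\Theta(\epsilon_0^{-2}\log q)$ be a multiple of $8$. We measure mass in units of $u$, so each center has capacity $1$.

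**The instance.** Take the shortest-path metric of the following graph, where $i\in[q]$ and $j\in[w]$. Every candidate center has multiplicity one.

- *Hub* $f_{ij}$ is a candidate and holds no points.
- *Depot* $g_{ij}$ is a candidate holding mass $1/8$. It has an edge of length $2$ to $f_{ij}$.
- *Chain* $j$ has candidates $s_1,\dots,s_{2q}$ on a line at spacing $1/q$, with mass $1/2$ at each midpoint between them. Its two *ends* $x_{j0},x_{j1}$ hold mass $1/2$ each and have unit edges to $s_1$ and $s_{2q}$ respectively. Hub $f_{ij}$ has a unit edge to the end $x_{j,c^i_j}$.
- There are $wu/4$ *voters*, each a single point named by a string $\omega\in[w]^q$. A voter has a unit edge to $f_{i,\omega_i}$ for every $i$.

Choose the strings at random. Chernoff bounds and a union bound give a choice with two properties. First, each hub has adjacent voter mass at most $3/8$. Second, take any set of at most $2w$ hubs, containing $p_iw$ hubs of mode $i$. The fraction $y$ of voters adjacent to none of them satisfies
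$$y\ge\prod_i(1-p_i)-\epsilon_0.\tag{5}$$

The adversary first inserts all these points. It *kills* mode $i$ by inserting mass $1/8$ at every $g_{ij}$. The total mass never exceeds $k$.

**The intended solutions.** The *regret* of a point is its assignment distance minus its distance to the nearest candidate. For a live mode $i$, open its hubs and the depots of all other modes. On chain $j$, open the odd candidates if $c^i_j=1$ and the even ones otherwise. This uses $k$ centers.

Hub $f_{ij}$ serves its voters, its depot and its adjacent end. Each chain center serves its two neighbors. Only the closed depots have regret, $w/4$ in total, and the cost is below $2w$. So while some mode is live, every competitive solution has regret at most $w/4+2\epsilon_0w$.

**Every competitive solution follows one live mode.** Let $F$ be its open hubs and $G$ its closed depots, and let chain $j$ have $q+e_j$ centers. Then $|G|\ge|F|+\sum e_j$. Let $b$ count the closed depots whose mode is dead or whose hub is closed. Let $\varrho_j$ be the regret of the ends and midpoints of chain $j$.

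- The voters have regret at least $wy/2$.
- The depots have regret at least $(|G|+b)/4$.
- If $e_j<0$, midpoint mass at least $|e_j|/2$ leaves chain $j$, at regret at least $2$ per unit. So for every $j$, $\varrho_j+e_j/4\ge\varrho_j/2+|e_j|/4$.

Writing $x=|F|/w-1$, we obtain
$$2\epsilon_0w\ge\frac w4(2y+x)+\frac b4+\sum_j\Big(\frac{\varrho_j}2+\frac{|e_j|}4\Big).$$
By (5), $y\ge-x-\epsilon_0$, and so $2y+x\ge(y+|x|)/2-3\epsilon_0/2$. Hence $y$ and $|x|$ are $O(\epsilon_0)$, while $b$, $\sum\varrho_j$ and $\sum|e_j|$ are $O(\epsilon_0w)$.

Let $p_i$ be the largest of the fractions. The others are at most $0.6$ and sum to at most $1.2$, so (5) gives $(1-p_i)e^{-2.4}\le y+\epsilon_0$. Thus all but $O(\epsilon_0w)$ open hubs belong to mode $i$. At least $|G|-b\ge w-O(\epsilon_0w)$ open hubs belong to live modes, so mode $i$ is live.

**The mode determines most chain centers.** Call chain $j$ *good* if $e_j=0$, $\varrho_j\le1/40$, and no hub $f_{i'j}$ with $i'\ne i$ is open. All but $O(\epsilon_0w)$ chains are good.

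Take a good chain with $c^i_j=1$. No open hub is adjacent to $x_{j0}$. So of the points at $x_{j0}$ and the midpoints, mass at most $1/80$ is served off the chain. These points have mass $a/2$ to the left of $s_a$ and mass $q-(a+1)/2$ to the right of $s_{a+1}$.

Suppose the number of centers among $s_1,\dots,s_a$ is not $\lceil a/2\rceil$. Then one of the two sides lacks capacity at least $1/2$. So mass at least $1/4$ crosses the whole segment $[s_a,s_{a+1}]$, adding regret $1/(4q)$. This can happen for at most $q/10$ values of $a$. Hence at least $0.9q$ of the chain's $q$ centers are odd. Symmetrically, if $c^i_j=0$, at least $0.9q$ are even.

**The adversary.** It repeatedly kills the mode that the algorithm follows. After each kill, the algorithm follows a different mode. For small $\epsilon_0$, at least $w/4$ chains are good in both solutions and have different bits in the two words. Each such chain has at least $0.8q$ new centers. So each of the $q-1$ kills forces at least $qw/5=k/10$ changes, for a total of $\Omega(k^2/\log k)$. ∎
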